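# Lower Bounds and Optimal Augmentation Spaces for Multiplier Methods in State-Constrained Poisson Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier methods in Banach spaces penalize the constraint in a Hilbert space $H$ chosen by the user. We determine how much this choice can achieve for linear-quadratic control of the Poisson equation in dimension $n\in\{2,3\}$. We assume a Slater point, an obstacle of Hölder order $\beta\in(0,2]$, and exactly solved subproblems. Let $q=\beta+n$ for constant control bounds $u_a<0<u_b$, and $q=\min\{\beta+n,4\}$ without control bounds. For $H=L^2(\Omega)$, the safeguarded method has control error $O(\rho_k^{-\beta/(2q)})$, where $\rho_k$ is the penalty parameter. We construct one random problem such that, for every fixed Hilbert space $H$ into which $C(\overline\Omega)$ embeds densely, almost surely $\rho_k\to\infty$ and the error is at least $\rho_k^{-\beta/(2q)-o(1)}$. Thus no such space has a better worst-case exponent than $L^2(\Omega)$. We prove analogous results for norms of Sobolev order $s<\min\{\beta,1\}$, and for the mean-square error of the classical method with prescribed penalties.

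**Keywords.** Augmented Lagrangian method, Banach space, state constraints, rate of convergence, lower bound.

**AMS subject classifications.** 49M, 65K, 90C.

## 1 Introduction

Börgens, Kanzow, and Steck [2] treat a constraint in a Banach space $Y$ by embedding $Y$ into a Hilbert space $H$ and forming the augmented Lagrangian there. They prove strong local convergence under second-order conditions, without a rate. They also show that the penalty parameters can stay bounded only if there is a Lagrange multiplier in $H$. In their application to state constraints, $Y=C(\overline\Omega)$ and $H=L^2(\Omega)$, while the multiplier is in general only a measure. Their theory permits many other spaces $H$. This raises the question of which rate can be added to their results, and whether a better $H$ would improve it.

We answer this question for the linear-quadratic case of [2, Section 8.1],

$$\underset{u\in U}{\text{minimize}}\ \ J(u):=\tfrac12\|Su-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad G(u):=\psi-Su\le0. \tag{P}$$

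Here $\Omega\subseteq\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, $\alpha>0$, and $y=Su\in H^1_0(\Omega)$ solves $-\Delta y=u$. Either $U=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ with real constants $u_a<0<u_b$, or $U=L^2(\Omega)$, in which case we put $u_b=-u_a=\infty$. The obstacle $\psi$ has Hölder order $\beta\in(0,2]$. For $0\le s<\min\{\beta,1\}$, define

$$q:=\begin{cases}\beta+n&\text{with control bounds},\\ \min\{\beta+n,4\}&\text{without control bounds},\end{cases}\qquad \theta:=\frac{\beta}{2(q-2s)}. \tag{1.1}$$

Since $q-\beta\ge2>2s$, we have $\theta<1/2$.

Our main result, Theorem 6.2, is a lower bound for all augmentation spaces in which a plane wave of frequency $\xi$ has norm $O((1+|\xi|)^s)$. If $Y=C(\overline\Omega)$, then *every* space allowed in [2] has this property with $s=0$. We construct a random instance of (P) whose distribution does not depend on $H$. For each such $H$, the safeguarded method with exact subproblem solutions almost surely has $\rho_k\to\infty$ and error at least $\rho_k^{-\theta-o(1)}$. This holds along the whole sequence, however the safeguarded multipliers are chosen.

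Our second result, Theorem 4.2, shows that $H=H^s(\Omega)$ attains the exponent $\theta$ whenever a Slater point exists. Both results extend to the mean-square error of the classical method with prescribed penalties. For $Y=C(\overline\Omega)$, the best exponents over all $H$ therefore include the following.

| obstacle | $n=2$ | $n=3$, control bounds | $n=3$, no control bounds |
|---|---|---|---|
| $C^{0,1}$ | $1/6$ | $1/8$ | $1/8$ |
| $C^{1,1}$ | $1/4$ | $1/5$ | $1/4$ |

The closest earlier work is that of Hintermüller, Schiela, and Wollner [5] on the $L^2$ penalty method. For states and obstacles of Hölder order $\beta$, their estimates give the exponent $\beta/(2(\beta+n))$ for the control, and they report numerical evidence for the sharpness of their bounds. For $s=0$ and $q=\beta+n$, our upper exponent is theirs. It is strictly better when $n=3$, $\beta>1$, and there are no control bounds. Karl, Neitzel, and Wachsmuth [7, Thm. 5.8] bound the constraint violation in $L^2$ augmented Lagrangian subproblems by $O(\rho^{-1/(n+2)})$. Kanzow and Steck [6] obtain linear convergence under regularity assumptions which include a multiplier in $H$. We know of no earlier lower bound that covers all augmentation spaces.

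### Discussion of the Problem Setting

Let $\mathcal C^\beta$ denote $C^{0,\beta}$ for $\beta\le1$ and $C^{1,\beta-1}$ for $1<\beta\le2$. We consider the class $\mathcal D_\beta$ of data $(\psi,y_d)\in\mathcal C^\beta(\overline\Omega)\times L^2(\Omega)$ for which some $\hat u\in U$ satisfies $S\hat u>\psi$ on $\overline\Omega$. These problems are strongly convex and have a unique solution $\bar u$. With $Y=C(\overline\Omega)$, they satisfy the Robinson constraint qualification and all hypotheses of the local convergence result [2, Prop. 7.4]. Our lower bound therefore limits any quantitative version of that result.

The bound comes from thin spikes in the obstacle. A spike of height $\varepsilon$ can move the solution by about $\varepsilon^{1/2}$. At most positions, however, it has a very small norm in $H$, so the method barely reacts to it until the penalty is large. This comparison of nearly indistinguishable instances follows the pattern of minimax lower bounds in statistics; see [10, Ch. 2].

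Sections 2 and 3 introduce the spaces and the algorithms. Section 4 proves the upper bound, Section 5 constructs the random problem, and Section 6 proves the lower bound. Section 7 discusses the scope of the results.

### Notation

Norms and scalar products without subscript are those of $L^2$. We write $P_A$ and $d_A$ for the projection onto and the distance to a closed convex set $A$, and $B_r$ for the open ball of radius $r$ around $0\in\mathbb R^n$. Hölder and Sobolev spaces on $\Omega$ consist of restrictions of functions on $\mathbb R^n$. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

The operator $S$ is bounded from $L^2(\Omega)$ to $H_0^1(\Omega)\cap C(\overline\Omega)$, is self-adjoint in $L^2(\Omega)$, and preserves nonnegativity. For a finite measure $\mu$, define $S^*\mu\in L^2(\Omega)$ by $(S^*\mu,f)=\langle\mu,Sf\rangle$. By the Slater condition and convex duality [1], a control $\bar u$ with state $\bar y=S\bar u$ solves (P) if and only if there is a finite measure $\bar\mu\ge0$ with

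$$\psi\le\bar y,\qquad\langle\bar\mu,\bar y-\psi\rangle=0,\qquad\bar u=P_U\big(\alpha^{-1}[S(y_d-\bar y)+S^*\bar\mu]\big). \tag{2.1}$$

Since $\psi<0=\bar y$ on $\partial\Omega$, the support of $\bar\mu$ is a compact subset of $\Omega$.

**Definition 2.1** (Admissible triple). Let $Y$ be a Banach space, $H$ a real Hilbert space, and $\mathcal K\subseteq H$ a closed convex set. We call $(Y,H,\mathcal K)$ *admissible* if

(i) $C^{0,\beta_0}(\overline\Omega)\hookrightarrow Y\hookrightarrow C(\overline\Omega)$ for some $0<\beta_0<\min\{\beta,1\}$, and $S:L^2(\Omega)\to Y$ is bounded;

(ii) $Y\hookrightarrow H$ densely, and $\mathcal K\cap Y=\{y\in Y:y\le0\}$.

The triple has *order* $s\in[0,\min\{\beta,1\})$ if

$$\|\cos(\xi\cdot x)\|_H+\|\sin(\xi\cdot x)\|_H\le C(1+|\xi|)^s\quad\text{for all }\xi\in\mathbb R^n.$$

Condition (ii) is the framework of [2], with signs chosen so that multipliers are nonnegative. If $Y=C(\overline\Omega)$, then (i) holds, and every pair $(H,\mathcal K)$ satisfying (ii) gives a triple of order $0$. The *Sobolev triple*

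$$Y=H^s(\Omega)\cap C(\overline\Omega),\qquad H=H^s(\Omega),\qquad\mathcal K=\{y\in H:y\le0\text{ a.e.}\} \tag{2.2}$$

is admissible, with any $\beta_0\in(s,\min\{\beta,1\})$, and has order $s$.

The next lemma shows that, on average over translations, no norm of order $s$ is stronger than that of $H^s$. For $s=0$, it is an elementary relative of the little Grothendieck theorem [8].

**Lemma 2.2.** *Let $(Y,H,\mathcal K)$ be admissible of order $s$. Then every $\varphi\in C^1(\mathbb R^n)$ supported in $B_1$ satisfies*

$$\int_{B_1}\|\varphi(\cdot-p)\|_H^2\,dp\le C\|\varphi\|_{L^2(\mathbb R^n)}^{2-2s}\|\varphi\|_{H^1(\mathbb R^n)}^{2s}.$$

*Proof.* Choose a cube $Q$ containing $\overline\Omega\cup B_2$. Let $\tilde\varphi$ be the periodic extension of $\varphi|_Q$, with Fourier coefficients $\varphi_\xi$. The map $F(p):=\tilde\varphi(\cdot-p)|_{\overline\Omega}$ is periodic and continuous into $C^{0,\beta_0}(\overline\Omega)$, hence into $H$. It equals $\varphi(\cdot-p)$ for $p\in B_1$.

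In the complexification of $H$, the Fourier coefficients of $F$ are the functions $\varphi_\xi e^{\mathrm i\xi\cdot x}$. Parseval's identity for Hilbert-valued functions gives

$$\frac1{|Q|}\int_Q\|F(p)\|_H^2\,dp=\sum_\xi|\varphi_\xi|^2\|e^{\mathrm i\xi\cdot x}\|_H^2\le C\sum_\xi(1+|\xi|)^{2s}|\varphi_\xi|^2.$$

Hölder's inequality completes the proof. □

## 3 The Multiplier-Penalty Methods

Fix an admissible triple. For $\rho>0$ and $w\in H$, let $u=u_\rho(w)$ be the unique minimizer over $U$ of

$$J(u)+\frac\rho2d_{\mathcal K}^2\Big(G(u)+\frac w\rho\Big),$$

and put $\lambda=\lambda_\rho(w):=\rho(I-P_{\mathcal K})(G(u)+w/\rho)$. The minimizer is characterized by

$$u=P_U\big(\alpha^{-1}[S(y_d-Su)+S^*\lambda]\big),\qquad\text{where }(S^*\lambda,f):=(\lambda,Sf)_H. \tag{3.1}$$

The first method below is [2, Algorithm 3.3] with exact subproblem solutions and no stopping test.

**Algorithm 3.1** (Safeguarded method). Let $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$, and let $B\subseteq H$ be nonempty and bounded. For $k=0,1,\dots$:

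Step 1. Choose $w^k\in B$ and set $u^{k+1}:=u_{\rho_k}(w^k)$, $\lambda^{k+1}:=\lambda_{\rho_k}(w^k)$.

Step 2. Let $V_{k+1}:=\|\lambda^{k+1}-w^k\|_H/\rho_k$. Set $\rho_{k+1}:=\rho_k$ if $k=0$ or $V_{k+1}\le\tau V_k$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

**Algorithm 3.2** (Classical method). Given $\lambda^0\in H$ and prescribed numbers $\rho_k>0$, set $u^{k+1}:=u_{\rho_k}(\lambda^k)$ and $\lambda^{k+1}:=\lambda_{\rho_k}(\lambda^k)$.

For Algorithm 3.2, we define the total penalty and the root mean-square error by

$$\sigma_k:=\sum_{l<k}\rho_l,\qquad E_k:=\Big(\frac1{\sigma_k}\sum_{l<k}\rho_l\|u^{l+1}-\bar u\|^2\Big)^{1/2}.$$

The following lemma is a variant of the nonexpansiveness of the multiplier update [9].

**Lemma 3.3** (Stability). *Apply Algorithm 3.2 with the same penalties to two sets of data $(\psi,y_d,\lambda^0)$, and denote differences of corresponding quantities by $[\,\cdot\,]$. Then*

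$$\Big(\frac1{\sigma_k}\sum_{l<k}\rho_l\|[u^{l+1}]\|^2\Big)^{1/2}\le\frac{\|[\lambda^0]\|_H}{\sqrt{\alpha\sigma_k}}+\sqrt{\frac{\sigma_k}\alpha}\,\|[\psi]\|_H+\frac{\|S[y_d]\|}\alpha.$$

*In particular, for fixed $(\psi,y_d)$,*

$$\|u_\rho(w)-u_\rho(0)\|\le(\alpha\rho)^{-1/2}\|w\|_H. \tag{3.2}$$

*Proof.* Consider one step $w\mapsto(u,\lambda)$. Firm nonexpansiveness of $I-P_{\mathcal K}$ and the variational inequalities expressed by (3.1) give

$$\|[\lambda]\|_H^2\le([\lambda],[w]+\rho[\psi]-\rho S[u])_H,\qquad\alpha\|[u]\|^2\le([\lambda],S[u])_H+(S[y_d],[u]).$$

Add $\rho$ times the second inequality to the first and apply Young's inequality. This yields

$$\|[\lambda]\|_H^2+\alpha\rho\|[u]\|^2\le\|[w]+\rho[\psi]\|_H^2+\frac\rho\alpha\|S[y_d]\|^2.$$

Hence $A_k:=\big(\|[\lambda^k]\|_H^2+\alpha\sum_{l<k}\rho_l\|[u^{l+1}]\|^2\big)^{1/2}$ satisfies

$$A_{k+1}^2\le(A_k+\rho_k\|[\psi]\|_H)^2+\frac{\rho_k}\alpha\|S[y_d]\|^2.$$

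By induction, $A_k\le A_0+\sigma_k\|[\psi]\|_H+(\sigma_k/\alpha)^{1/2}\|S[y_d]\|$. Division by $\sqrt{\alpha\sigma_k}$ gives the result. □

## 4 Convergence Rates in Sobolev Spaces

Let $(\psi,y_d)\in\mathcal D_\beta$, and let $\bar\mu$ satisfy (2.1). Fix a radial function $0\le\eta\in C_c^\infty(B_1)$ with integral one, and put $\eta_h:=h^{-n}\eta(\cdot/h)$. We take $0<h\le h_0$, where $h_0\le1$ is smaller than the distance from $\operatorname{supp}\bar\mu$ to $\partial\Omega$. Since $\eta$ is even,

$$|\psi-\eta_h*\psi|\le Ch^\beta\quad\text{on }\operatorname{supp}\bar\mu. \tag{4.1}$$

The next lemma explains the number $4$ in (1.1). It is a fractional version of the regularity results of Frehse [4] and of Casas, Mateos, and Vexler [3], and it uses the sign argument behind Frehse's difference quotients.

**Lemma 4.1.** *The Fourier transform $\hat\mu$ of $\bar\mu$ satisfies $\int_{|\xi|\le T}|\hat\mu|^2\,d\xi\le CT^{q-\beta}$ for all $T\ge1$.*

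*Proof.* Since $\hat\mu$ is bounded, we need only consider $U=L^2(\Omega)$, $q=4$, and $T\ge1/h_0$. By (2.1), we have $\alpha\Delta^2\bar y=y_d-\bar y+\bar\mu$ in $\Omega$. Thus $\alpha(1-\Delta)^2\bar y-\bar\mu\in L^2(\Omega)$.

Let $V:=(1-\Delta)^{-2}\bar\mu$ on $\mathbb R^n$. Its Fourier transform is integrable because $n\le3$. By interior regularity, $W:=\alpha\bar y-V$ lies in $H^4_{\rm loc}(\Omega)\subseteq C^2(\Omega)$. Write

$$V=\alpha(\bar y-\psi)+(\alpha\psi-W).$$

The first summand is nonnegative in $\Omega$ and vanishes on $\operatorname{supp}\bar\mu$. The second satisfies an estimate of the form (4.1). Therefore

$$(2\pi)^{-n}\int\frac{1-\hat\eta(h\xi)}{(1+|\xi|^2)^2}|\hat\mu|^2\,d\xi=\langle\bar\mu,V-\eta_h*V\rangle\le Ch^\beta.$$

We have $1-\hat\eta\ge0$ everywhere, and $1-\hat\eta(\xi)\ge c|\xi|^2$ for $|\xi|\le1$. For $h=1/T$, the fraction in the integral is therefore at least $cT^{-4}$ on $\{1\le|\xi|\le T\}$. The assertion follows. □

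**Theorem 4.2** (Upper bound). *Let $(\psi,y_d)\in\mathcal D_\beta$ and $0\le s<\min\{\beta,1\}$, and use the Sobolev triple (2.2). Then Algorithm 3.1 satisfies $\|u^{k+1}-\bar u\|\le C\rho_k^{-\theta}$, and Algorithm 3.2 satisfies $E_k\le C\sigma_k^{-\theta}$, with $C$ independent of $k$.*

*Proof.* Define $\nu_h\in H$ by $(\nu_h,y)_H=\int(\eta_h*\bar\mu)\,y\,dx$. Then $\nu_h$ belongs to the polar cone $\mathcal K^\circ$. Lemma 4.1, a dyadic decomposition, and $0<q-\beta-2s\le3$ give

$$\|\nu_h\|_H^2\le C\int\frac{\hat\eta(h\xi)^2|\hat\mu|^2}{(1+|\xi|^2)^s}\,d\xi\le C\sum_{l\ge0}\frac{2^{l(q-\beta-2s)}}{(1+2^lh)^4}\le Ch^{\beta-q+2s}. \tag{4.2}$$

Consider one step $w\mapsto(u,\lambda)$, and put $g:=G(u)$. Since $\mathcal K$ is a cone, $\lambda=P_{\mathcal K^\circ}(w+\rho g)$, and so

$$\|\lambda-\nu_h\|_H^2\le\|w-\nu_h\|_H^2+2\rho(\lambda-\nu_h,g)_H. \tag{4.3}$$

Add the variational inequalities expressed by (2.1) and (3.1). Using $(\lambda,G(\bar u))_H\le0=\langle\bar\mu,G(\bar u)\rangle$, we obtain $\alpha\|u-\bar u\|^2\le\langle\bar\mu,g\rangle-(\lambda,g)_H$. Consequently,

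$$(\lambda-\nu_h,g)_H\le-\alpha\|u-\bar u\|^2+\langle\bar\mu,g-\eta_h*g\rangle. \tag{4.4}$$

Since $S$ preserves nonnegativity, $S^*\lambda\ge0$. Hence (3.1) implies $\Delta Su=-u\le C(1+\|u-\bar u\|)$ almost everywhere. The mean value inequality and (4.1) now give

$$g-\eta_h*g\le Ch^\beta+Ch^2(1+\|u-\bar u\|)\quad\text{on }\operatorname{supp}\bar\mu.$$

Combining this with (4.3), (4.4), and Young's inequality, we arrive at

$$\|\lambda-\nu_h\|_H^2+\alpha\rho\|u-\bar u\|^2\le\|w-\nu_h\|_H^2+C\rho h^\beta, \tag{4.5}$$

where $C$ does not depend on $w$, $\rho$, or $h$.

For Algorithm 3.1, take $h=h_0(\rho_0/\rho_k)^{1/(q-2s)}$ and use (4.2) and the boundedness of $B$. For Algorithm 3.2, sum (4.5) over the first $k$ steps with the fixed value $h=h_0(\rho_0/\sigma_k)^{1/(q-2s)}$, and use (4.2) again. □

## 5 Construction of a Random Control Problem

The problem consists of infinitely many blocks with disjoint supports. Block $j$ has the parameters

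$$r:=j^{-3},\qquad L:=j^{20},\qquad M:=L^2,\qquad\varepsilon:=e^{-L},\qquad h:=\varepsilon^{1/\beta}. \tag{5.1}$$

We attach the index $j$ only where it is needed. All constants are independent of $j$.

Each block comes in $M$ versions. In the next lemma, $\Theta_i$, $v_i$, and $b+\varphi_i$ are the state, the control, and the obstacle of version $i$. Part (c) says that the obstacles are close, and part (d) says that the controls are well separated.

**Lemma 5.1** (Building blocks). *For all sufficiently large $j$, there are functions $b,\varphi_i,\Theta_i\in C^2(\mathbb R^n)$ and $v_i,z_i,R_i\in C(\mathbb R^n)$, and measures $\mu_i\ge0$, for $i=1,\dots,M$, which are supported in $B_{8r}$ and have the following properties.*

(a) *$-\Delta\Theta_i=v_i=P_{[u_a,u_b]}(z_i)$ and $-\Delta z_i=\mu_i+R_i$. Moreover, $|\Theta_i|\le Cr$, $|R_i|\le1$, and $\mu_i(\mathbb R^n)\le L^{-2}$.*

(b) *$b+\varphi_i\le\Theta_i$, with equality on $\operatorname{supp}\mu_i$, and $\|b+\varphi_i\|_{\mathcal C^\beta}\le C$.*

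(c) *$\|\varphi_i\|^2+h^2\|\nabla\varphi_i\|^2\le C\varepsilon h^q$.*

(d) *If $i\ne i'$ and $D:=\|v_i-v_{i'}\|$, then $D\ge L^{-5}\varepsilon^{1/2}$ and*

$$\|\Theta_i-\Theta_{i'}\|+\|R_i-R_{i'}\|_{H^{-1}(\mathbb R^n)}\le CD/j.$$

*Proof.* We choose a displacement $\delta$, a mass $m$, a radius $\ell$, and a finite set $Z$ according to three cases.

| case | $\delta$ | $m$ | $\ell$ | $Z$ |
|---|---|---|---|---|
| I: $n=2$ or $u_b<\infty$ | $\varepsilon^{1/2}$ | $L^{-2}$ | $r$ | $\{0\}$ |
| II: $n=3$, $u_b=\infty$, $\beta\le1$ | $\varepsilon$ | $L^{-2}$ | $r$ | $\{0\}$ |
| III: $n=3$, $u_b=\infty$, $\beta>1$ | $h$ | $L^{-2}h^{\beta-1}$ | $Lh^{(\beta-1)/3}$ | $4\ell\mathbb Z^3\cap B_r$ |

In case III, $\ell/r\to0$, so the cardinality $|Z|$ is comparable to $r^3L^{-3}h^{1-\beta}$. In all cases, for large $j$,

$$h\le\delta=o(\ell),\qquad\ell\le r,\qquad m\ell^{-3}=o(1),\qquad|Z|m\le L^{-2},\qquad|Z|\varepsilon h^n\le h^q. \tag{5.2}$$

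*Step 1: A radial profile.* Let $\Gamma(x)=-(2\pi)^{-1}\log|x|$ if $n=2$, and $\Gamma(x)=(4\pi|x|)^{-1}$ if $n=3$. Put $a:=h/M$, and let $\Gamma_a$ be the minimum of $\Gamma$ and its value on $\partial B_a$. Then $\omega_a:=-\Delta\Gamma_a$ is the uniform probability measure on $\partial B_a$.

Fix radial functions $\zeta\in C_c^\infty(B_1)$ and $\zeta_1\in C_c^\infty(B_1\setminus\overline{B}_{1/2})$ with $0\le\zeta\le1$, $\zeta=1$ on $B_{1/2}$, and $\int\zeta_1=1$. Define

$$z(x):=m\zeta(x/\ell)\Gamma_a(x)-\kappa\zeta_1(x/\ell),\qquad\kappa:=\ell^{-n}\int\min\{m\zeta(x/\ell)\Gamma_a(x),u_b\}\,dx,$$

and $v:=P_{[u_a,u_b]}(z)$. On $B_1$, we have $0\le\Gamma\le|x|^{-1}$ and $|\nabla\Gamma|\le|x|^{-2}$. Hence $\kappa\le Cm/\ell$ and

$$-\Delta z=m\omega_a+R,\qquad R\in C_c^\infty(B_\ell),\qquad|R|\le Cm\ell^{-3}. \tag{5.3}$$

Outside $B_{\ell/2}$, both terms of $z$ are $O(m/\ell)=o(1)$. For large $j$, it follows that $v=\min\{m\zeta(\cdot/\ell)\Gamma_a,u_b\}-\kappa\zeta_1(\cdot/\ell)$, and so $\int v=0$.

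Consequently, $-\Delta\Theta=v$ has a radial $C^2$ solution supported in $B_\ell$. In the radial variable, it is given by $\Theta'(t)=-t^{1-n}\int_0^tv(t')\,t'^{\,n-1}\,dt'$. This formula shows that $|\nabla^2\Theta|\le C\|v\|_\infty$.

In case I, $\|v\|_\infty\le C$. This follows from the control bounds or, if $n=2$, from $m\log(1/a)\le C/L$. In cases II and III, $|v(x)|\le Cm/\max\{|x|,a\}$. Thus

$$|\nabla^2\Theta|\le C\ \ \text{(case I)},\qquad|\nabla\Theta|\le Cm,\quad|\nabla^2\Theta|\le Cm/a\ \ \text{(cases II, III)}. \tag{5.4}$$

For $i=0,\dots,M$, put $t_i:=(i/M)\delta e_1$, where $e_1$ is the first unit vector, and

$$\Theta_i:=\sum_{p\in Z}\Theta(\cdot-p-t_i).$$

Define $v_i,z_i,R_i,\mu_i$ in the same way from $v,z,R,m\omega_a$. The terms of each sum have disjoint supports in $B_{3r}$. Part (a) follows from (5.2)–(5.4).

*Step 2: The obstacles.* We first construct a common minorant $b$ of the $\Theta_i$.

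In case I, let $A$ be a constant bounding the operator norm of $\nabla^2\Theta$, and set

$$b(x):=\zeta\Big(\frac x{8r}\Big)Q(x),\qquad Q(x):=\Theta(0)-A(|x|^2+\delta^2).$$

Since $\nabla\Theta(0)=0$, we have $\Theta_i(x)\ge\Theta(0)-\frac A2|x-t_i|^2\ge Q(x)$ on $\mathbb R^n$. Thus $b=Q\le\Theta_i$ on $B_{4r}$. Outside $B_{4r}$, we have $Q\le\Theta_i=0$, so $b\le\Theta_i$ there too. Since $|\Theta(0)|\le Cr^2$, the $C^2$ norm of $b$ is bounded.

In cases II and III, set

$$b(x):=\Theta_0(x)-\varepsilon\zeta\Big(\frac x{8r}\Big).$$

Here $m\delta=L^{-2}\varepsilon$. By (5.4), $|\Theta_i-\Theta_0|\le Cm\delta\le\varepsilon$, and hence $b\le\Theta_i$. In case II, the Lipschitz norm of $b$ is bounded. In case III, $|\nabla\Theta_0|\le Ch^{\beta-1}$ and $|\nabla^2\Theta_0|\le Ch^{\beta-2}$, so interpolation bounds the $\mathcal C^\beta$ norm of $b$.

In all cases, define

$$\chi_i(x):=\sum_{p\in Z}\zeta\Big(\frac{x-p-t_i}h\Big),\qquad\varphi_i:=\chi_i\,(\Theta_i-b).$$

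Then $0\le\chi_i\le1$, and $\chi_i=1$ on $\operatorname{supp}\mu_i$. This gives the inequality and the equality in (b).

On $\operatorname{supp}\chi_i$, the function $\Theta_i-b$ and its first two derivatives are bounded by $C\delta^2$, $C\delta$, $C$ in case I. In cases II and III, they are bounded by $2\varepsilon$, $C\varepsilon/\delta$, $C\varepsilon/(\delta h)$. Since $h\le\delta$, we obtain in every case

$$|\nabla^l\varphi_i|\le C\varepsilon h^{-l}=Ch^{\beta-l},\qquad l=0,1,2.$$

Interpolation gives $\|\varphi_i\|_{\mathcal C^\beta}\le C$, which completes (b). The support of $\varphi_i$ has measure at most $C|Z|h^n$, so (c) follows from (5.2).

*Step 3: Separation of the controls.* Let $d:=|t_i-t_{i'}|\in[\delta/M,\delta]$. The Poincaré inequality on $B_{3r}$ gives $\|\Theta_i-\Theta_{i'}\|\le Cr^2D$. Since $R_{i'}$ is a translate of $R_i$, we also have $\|R_i-R_{i'}\|_{H^{-1}}\le Cd\|R_i\|$. It remains to bound $D$ from below and to show that $d\|R_i\|\le CD/j$.

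In case I, let $N:=\{a_0\le|x|\le r/4\}$, where $a_0:=\varepsilon^{1/4}$ if $n=2$ and $a_0:=1/L$ if $n=3$. Then $\delta=o(a_0)$, and $m\Gamma(x-t_i)\le C/L<u_b$ on $N$. Hence $v_i=m\Gamma(\cdot-t_i)$ on $N$, and likewise for $i'$. Taylor expansion yields

$$v_i-v_{i'}=\pm md\,\big(\partial_1\Gamma+O(\delta/a_0)\,|\nabla\Gamma|\big)\quad\text{on }N.$$

Since $\int_N|\partial_1\Gamma|^2=\frac1n\int_N|\nabla\Gamma|^2\ge cL$, it follows that

$$D\ge cmd\sqrt L\ge cL^{-7/2}\varepsilon^{1/2}.$$

By (5.3), $d\|R_i\|/D\le Cr^{-3}L^{-1/2}=C/j$.

In cases II and III, consider the disjoint annuli $\{2d\le|x-p-t_i|\le3d\}$, $p\in Z$. Because $a\le d=o(\ell)$, on such an annulus

$$v_i(x)-v_{i'}(x)=m\big(\Gamma(x-p-t_i)-\Gamma(x-p-t_{i'})\big).$$

By scaling, each annulus contributes $cm^2d$ to $D^2$. Thus $D^2\ge c|Z|m^2d$. This is at least $cL^{-6}\varepsilon$ in case II and $cr^3L^{-9}\varepsilon$ in case III, and both exceed $L^{-10}\varepsilon$ for large $j$.

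Finally, (5.3) gives $\|R_i\|^2\le C|Z|m^2\ell^{-3}$, so that $d^2\|R_i\|^2/D^2\le C\delta\ell^{-3}$. We have $\delta\ell^{-3}=\varepsilon j^9$ in case II, and $\delta\ell^{-3}=L^{-3}h^{2-\beta}\le L^{-3}$ in case III. This proves (d). □

We now assemble the blocks. After a translation, we may assume that $\overline B_{r_*}\subseteq\Omega$ for some $r_*\in(0,1)$. Choose $j_0$ so large that, for $j\ge j_0$, Lemma 5.1 applies and the balls $j^{-1}e_1+B_{9r_j}$ are disjoint and contained in $B_{r_*/2}$.

For $j\ge j_0$, let $x_j$ be uniformly distributed in $j^{-1}e_1+\overline B_{r_j}$, and let $i_j$ be uniformly distributed in $\{1,\dots,M_j\}$. All these variables are independent. A superscript $j$ denotes version $i_j$ of block $j$, translated by $x_j$. Define

$$\psi:=\zeta(\cdot/r_*)-1+\sum_{j\ge j_0}(b^j+\varphi^j),\qquad y_d:=\sum_{j\ge j_0}(\Theta^j+\alpha R^j). \tag{5.5}$$

**Proposition 5.2.** *If $j_0$ is sufficiently large, then every realization of (5.5) belongs to $\mathcal D_\beta$, and the solution of (P) is $\bar u=\sum_jv^j$. For $0<\beta_0<\min\{\beta,1\}$, the triple $(\psi,y_d,\bar u)\in C^{0,\beta_0}\times L^2\times L^2$ depends continuously on $(x_j,i_j)_j$ in the product topology.*

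*Proof.* The functions $b^j+\varphi^j$ have bounded $\mathcal C^\beta$ norms and are supported in disjoint balls with radii tending to zero. Any two points meet at most two of these balls. Hence their sum lies in $\mathcal C^\beta$, and the series converges in $C^{0,\beta_0}$ uniformly over all realizations.

For $f\in L^2(\Omega)$, test $-\Delta z^j=\mu^j+R^j$ with mollifications of $Sf$. This gives $z^j=SR^j+S^*\mu^j$. In particular, $\|v^j\|\le\|z^j\|\le C(r_j+L_j^{-2})$. The series for $y_d$ and $\bar u$ therefore converge in $L^2$, again uniformly over all realizations. Each term depends continuously on $(x_j,i_j)$, which proves the continuity assertion.

Put $\bar y:=S\bar u=\sum_j\Theta^j$ and $\bar\mu:=\alpha\sum_j\mu^j$. Then

$$\alpha^{-1}[S(y_d-\bar y)+S^*\bar\mu]=\sum_jz^j.$$

Since the supports are disjoint, Lemma 5.1(a) and (b) yield (2.1).

Finally, let $\hat u$ be the constant $\min\{u_b,1\}$. Then $S\hat u\ge0$ on $\overline\Omega$ and $S\hat u\ge c$ on $\overline B_{r_*}$. We have $\psi=-1$ outside $B_{r_*}$ and $\psi\le\bar y\le Cr_{j_0}$ inside. Thus $\hat u$ is a Slater point if $j_0$ is large. □

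## 6 Lower Bounds for Arbitrary Augmentation Spaces

Throughout this section, the data are given by (5.5). Their distribution depends only on $\Omega$, $\alpha$, $\beta$, and $U$.

A *run* is a tuple $\pi=(\lambda^0;\rho_0,\dots,\rho_{k-1})$ specifying finitely many steps of Algorithm 3.2. We write $\sigma(\pi):=\sigma_k$ and $E(\pi):=E_k$. By Lemma 3.3 and Proposition 5.2, $E(\pi)$ is a continuous function of the random parameters, and hence measurable.

**Lemma 6.1.** *Let $(Y,H,\mathcal K)$ be admissible of order $s$. Let $\Pi$ be a deterministic family of runs with $|\{\pi\in\Pi:\sigma(\pi)\le T\}|\le C\log T$ for all $T\ge2$. Then, almost surely, for every $\theta'>\theta$ we have $E(\pi)\ge\sigma(\pi)^{-\theta'}$ for all but finitely many $\pi\in\Pi$.*

*Proof.* Let $\varphi_{j,i}$ be the function $\varphi_i$ of block $j$. Lemmas 2.2 and 5.1(c) give

$$\mathbb E\sum_{i=1}^{M_j}\|\varphi_{j,i}(\cdot-x_j)\|_H^2\le CM_jr_j^{-n}\varepsilon_jh_j^{q-2s}.$$

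The series $\sum_jM_jr_j^{-n}L_j^{-4}$ converges. By Markov's inequality and the Borel–Cantelli lemma, almost every sequence $(x_j)$ therefore satisfies

$$\max_i\|\varphi_{j,i}(\cdot-x_j)\|_H^2\le L_j^4\varepsilon_jh_j^{q-2s}\quad\text{for all large }j. \tag{6.1}$$

Fix such a sequence. By Fubini's theorem, it suffices to prove the assertion for almost every $(i_j)$. Put

$$T_j:=L_j^{-16}h_j^{-(q-2s)},\qquad\epsilon_j^*:=\tfrac14L_j^{-5}\varepsilon_j^{1/2}.$$

Let $j$ be large, let $\sigma(\pi)\le T_j$, and fix all indices except $i_j$. Two different values of $i_j$ give two problems, which we distinguish by a prime. Their solutions have distance $D\ge4\epsilon_j^*$, with $D$ as in Lemma 5.1(d). That lemma, (6.1), and the boundedness of $S:H^{-1}(\Omega)\to L^2(\Omega)$ imply

$$\sqrt{\sigma(\pi)}\,\|\psi-\psi'\|_H\le2L_j^{-6}\varepsilon_j^{1/2}\le\frac{2D}{L_j},\qquad\|S(y_d-y_d')\|\le\frac{CD}j.$$

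By Lemma 3.3, the root mean-square distance between the two sequences of iterates is at most $D/2$. This holds for all $j$ beyond a threshold that depends neither on $\pi$ nor on the indices. The triangle inequality yields

$$E(\pi)+E'(\pi)\ge D/2\ge2\epsilon_j^*.$$

Hence at most one of the $M_j$ values of $i_j$ gives $E(\pi)<\epsilon_j^*$. This event therefore has probability at most $1/M_j$.

At most $CL_j$ runs in $\Pi$ have $\sigma(\pi)\le T_j$, and $\sum_jL_j/M_j<\infty$. We apply the Borel–Cantelli lemma again. Almost surely, for all large $j$,

$$E(\pi)\ge\epsilon_j^*\quad\text{for every }\pi\in\Pi\text{ with }\sigma(\pi)\le T_j.$$

Given $\pi\in\Pi$ with large $\sigma(\pi)$, take the least $j$ with $\sigma(\pi)\le T_j$. Then

$$\log\frac1{E(\pi)}\le\Big(\frac12+o(1)\Big)L_j,\qquad\log\sigma(\pi)\ge\log T_{j-1}=\Big(\frac1{2\theta}+o(1)\Big)L_{j-1}.$$

Since $L_j/L_{j-1}\to1$, the assertion follows. □

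**Theorem 6.2** (Lower bound). *Consider (P) with the random data (5.5). Let $(Y,H,\mathcal K)$ be any fixed admissible triple of order $s$, and let $\theta$ be given by (1.1).*

(a) *Fix $\rho_0>0$ and $\gamma>1$. Almost surely, Algorithm 3.1 has the following properties for all choices of $\tau$, $B$, and $\{w^k\}$. The penalties satisfy $\rho_k\to\infty$, and for every $\theta'>\theta$,*

$$\|u^{k+1}-\bar u\|\ge\rho_k^{-\theta'}\quad\text{for all sufficiently large }k.$$

(b) *Fix $\lambda^0\in H$ and a sequence $\{\rho_k\}$ with $\sigma_k\to\infty$. Almost surely, for every $\theta'>\theta$, Algorithm 3.2 satisfies $E_k\ge\sigma_k^{-\theta'}$ for all sufficiently large $k$.*

*Proof.* (a) Apply Lemma 6.1 to the one-step runs $(0;\rho_0\gamma^l)$, $l\ge0$. Almost surely, for every $\theta''\in(\theta,1/2)$,

$$\|u_\rho(0)-\bar u\|\ge\rho^{-\theta''}\quad\text{for all large }\rho\in\{\rho_0\gamma^l:l\ge0\}. \tag{6.2}$$

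Fix a realization with this property, and suppose that $\{\rho_k\}$ is bounded. The update rule then gives $V_k\to0$. Hence $d^k:=(\lambda^{k+1}-w^k)/\rho_k\to0$, and $\|\lambda^{k+1}\|_H\le C$.

By construction, $\lambda^{k+1}$ is normal to $\mathcal K$ at $G(u^{k+1})-d^k$. For any $\rho>0$ and $w:=\lambda^{k+1}-\rho d^k$, it follows that

$$\rho(I-P_{\mathcal K})\big(G(u^{k+1})+w/\rho\big)=\lambda^{k+1}.$$

Thus $u^{k+1}=u_\rho(w)$ by (3.1), and (3.2) gives

$$\|u_\rho(0)-u^{k+1}\|\le(\alpha\rho)^{-1/2}\|\lambda^{k+1}-\rho d^k\|_H.$$

By [2, Cor. 4.4], the safeguarded method with exact subproblem solutions converges strongly for feasible problems in a reflexive space with a continuous strongly convex objective and a continuous affine constraint mapping. Hence $u^k\to\bar u$. Letting $k\to\infty$, we obtain $\|u_\rho(0)-\bar u\|\le C\rho^{-1/2}$ for all $\rho>0$, which contradicts (6.2).

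Therefore $\rho_k\to\infty$. Now (3.2) and (6.2) give $\|u^{k+1}-\bar u\|\ge\rho_k^{-\theta''}-C\rho_k^{-1/2}$ for large $k$. Choosing $\theta''<\theta'$ proves (a).

(b) For each interval $[2^l,2^{l+1})$, $l\ge0$, that contains some $\sigma_k$, select the first such $k$. Lemma 6.1 applies to the corresponding runs. For any large $k$, let $k'\le k$ be the selected index in the same interval. Since $\sigma_kE_k^2$ is nondecreasing, we have, for $\theta''\in(\theta,\theta')$ and large $k$,

$$E_k\ge\frac{E_{k'}}{\sqrt2}\ge\frac{\sigma_k^{-\theta''}}{\sqrt2}\ge\sigma_k^{-\theta'}.\qquad\square$$

For the constraint space used in [2], Theorems 4.2 and 6.2 have the following consequence.

**Corollary 6.3** (Optimality of $L^2$). *Let $Y=C(\overline\Omega)$ and $t>\beta/(2q)$, and let $(H,\mathcal K)$ satisfy Definition 2.1(ii).*

(a) *For all $\rho_0>0$ and $\gamma>1$, there are data in $\mathcal D_\beta$ for which every sequence generated by Algorithm 3.1 satisfies $\rho_k\to\infty$ and $\rho_k^t\|u^{k+1}-\bar u\|\to\infty$. In particular, the convergence is not R-superlinear.*

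(b) *For every $\lambda^0\in H$ and every constant penalty, there are data in $\mathcal D_\beta$ for which Algorithm 3.2 does not satisfy $\|u^k-\bar u\|=O(k^{-t})$.*

*For $H=L^2(\Omega)$ and its nonpositive cone, the bounds of Theorem 4.2 hold on all of $\mathcal D_\beta$ with exponent $\beta/(2q)$.*

*Proof.* The triple has order $0$. Part (a) follows from Theorem 6.2(a) with $\theta'<t$, together with $\rho_k\le\rho_0\gamma^k$. In (b), we may assume $t<1/2$. The stated bound would then imply $E_k=O(k^{-t})$, contrary to Theorem 6.2(b). The last assertion is Theorem 4.2 with $s=0$. □

## 7 Final Remarks

For the class $\mathcal D_\beta$, we have determined the best exponent that can be added to the strong convergence results of [2]. With $Y=C(\overline\Omega)$, weighted or nonlocal Hilbert norms do not improve on $L^2(\Omega)$. A fixed norm can give a better exponent only if it is unbounded on plane waves. Among the norms of order $s<\min\{\beta,1\}$, that of $H^s(\Omega)$ is optimal.

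It is essential that $H$ is fixed before the data are drawn. For a known problem, one can take $H=L^2(dx+\bar\mu)$. This space contains a multiplier $\bar\lambda$, so $\bar u=u_\rho(\bar\lambda)$, and (3.2) gives the rate $\rho^{-1/2}$. No single deterministic problem can therefore replace the random one in Theorem 6.2.

The lower bounds identify the exponent but leave a factor $\rho^{o(1)}$ undetermined. They do not cover obstacles smoother than $C^{1,1}$, the classical method with data-dependent penalties, or methods that adapt $H$ to the computed multipliers. The preceding example suggests that such adaptation is a natural way to seek faster methods.

## References

[1] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

[2] E. Börgens, C. Kanzow, and D. Steck. Local and global analysis of multiplier methods for constrained optimization in Banach spaces. Preprint, University of Würzburg, January 22, 2019.

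[3] E. Casas, M. Mateos, and B. Vexler. New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, 20(3):803–822, 2014.

[4] J. Frehse. Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. *Abh. Math. Sem. Univ. Hamburg*, 36:140–149, 1971.

[5] M. Hintermüller, A. Schiela, and W. Wollner. The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. *SIAM J. Optim.*, 24(1):108–126, 2014.

[6] C. Kanzow and D. Steck. On error bounds and multiplier methods for variational problems in Banach spaces. *SIAM J. Control Optim.*, 56(3):1716–1738, 2018.

[7] V. Karl, I. Neitzel, and D. Wachsmuth. A Lagrange multiplier method for semilinear elliptic state constrained optimal control problems. arXiv:1806.08124, 2018.

[8] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49(2):237–323, 2012.

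[9] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1(2):97–116, 1976.

[10] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.
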